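\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ber}{\mathfrak{b}}
\newcommand{\gau}{\mathfrak{g}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Intrinsic Chain Rule for the Expected Suprema\\ of Bernoulli Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We remove the auxiliary index set from the chain rule of Chu and Raginsky for Bernoulli processes. The new inequality has universal constants, involves only truncated increments between points of the original index set, and holds for random as well as fixed samples. We also show that the truncation is necessary: the literal Bernoulli analogue of Maurer's Gaussian chain rule is false, and its best constant for subsets of $\R^n$ has order $\log\log n/\log\log\log n$.
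\end{abstract}

\section{Introduction}

The generalization error of a model built from a feature map and a predictor is governed by the Rademacher complexity of a composite class \cite{BM02}. A chain rule estimates this complexity from information about the two layers. For a set $T\subset\R^{k\times n}$ of matrices $t=(t_1,\dots,t_n)$ with columns in $\R^k$, write
\[
\ber(T):=\E\sup_{t\in T}\sum_{i,l}\eps_{li}t_{li},\qquad
\gau(T):=\E\sup_{t\in T}\sum_{i,l}\xi_{li}t_{li},
\]
where the $\eps_{li}$ are independent symmetric signs and the $\xi_{li}$ are independent standard Gaussians. For a class $\cF$ of $L$-Lipschitz functions $\R^k\to\R$, put $\cF(T):=\{(f(t_i))_{i\le n}:f\in\cF,\ t\in T\}$ and
\[
\rr(\cF,T):=\sup_{s\ne t\in T}\frac{\E\sup_{f\in\cF}\sum_i\eps_i(f(s_i)-f(t_i))}{\|s-t\|_2}.
\]
Here $\|\cdot\|_2$ is the Frobenius norm, and $\Delta_2$ will denote the corresponding diameter. We write $|\cdot|$ for the Euclidean norm on $\R^k$. The letter $C$ and the symbol $\lesssim$ refer to universal constants.

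Maurer \cite{Mau14} proved a chain rule for Gaussian averages. Its literal Bernoulli analogue would be
\begin{equation}\label{eq:literal}
\ber(\cF(T))\le\ber(\cF(\tau))+A\,L\ber(T)+B\,\Delta_2(T)\rr(\cF,T),\qquad\tau\in T,
\end{equation}
with universal $A$ and $B$. Using the theorem of Bednorz and Lata{\l}a \cite{BL14}, Chu and Raginsky \cite[Theorem 1]{CR23} showed that
\begin{equation}\label{eq:CR}
\ber(\cF(T))\lesssim\ber(\cF(\tau))+L\ber(T)+\Delta_2(S)\rr(\cF,S),\qquad\tau\in S,
\end{equation}
for \emph{some} set $S$ with $\gau(S)\lesssim\ber(T)$ whose entries obey the same uniform bound as those of $T$.\footnote{The statement in \cite{CR23} reads $\gau(S)\le\ber(T)$. The proof there gives this up to a universal factor.} The set $S$ is not canonical and need not lie in $T$. To use \eqref{eq:CR}, one must therefore control $\cF$ at configurations that no feature map produces. We prove a chain rule in terms of $T$ alone, and we determine when \eqref{eq:literal} holds.

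Our setting allows the sample to be random. Let $Z_1,\dots,Z_n$ be independent random elements, independent of the signs. Let $T$ be a countable family of random $k\times n$ matrices, each having as its $i$th column an integrable function of $Z_i$. All expectations, including the one defining $\ber$, are taken over both the sample and the signs. When the $Z_i$ are constant we call $T$ \emph{deterministic}; this is the setting of \cite{CR23}. For $s,t\in T$ and $0<a\le\infty$, define
\begin{align*}
d_a(s,t)&:=\Big(\sum_{i=1}^n\E\big(|s_i-t_i|\wedge a\big)^2\Big)^{1/2},\\
W_a(s,t)&:=\E\sup_{f\in\cF}\sum_{i=1}^n\eps_i\big(f(s_i)-f(t_i)\big)\ind{|s_i-t_i|\le a}.
\end{align*}
In general, $\Delta_2(T)$ is the supremum of $d_\infty$ on $T\times T$. The \emph{truncated modulus} and the \emph{truncated Maurer coefficient} are
\[
\omega(\delta):=\sup\{W_a(s,t):d_a(s,t)\le\delta\},\qquad
\rr^*(\cF,T):=\sup\frac{W_a(s,t)}{d_a(s,t)}.
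\]
Both suprema run over $s,t\in T$ and $0<a<\infty$, with $0/0=0$.

\begin{theorem}\label{thm:main}
Let $T$ be as above with $\ber(T)<\infty$, and let $\cF$ be a countable class of $L$-Lipschitz functions $\R^k\to\R$. Put $\Delta:=\min\{\Delta_2(T),12\ber(T)\}$. Then, for every $\tau\in T$,
\begin{equation}\label{eq:modulus}
\ber(\cF(T))\le\ber(\cF(\tau))+CL\ber(T)+2\sum_{j\ge0}\omega(2^{-j}\Delta).
\end{equation}
In particular,
\begin{equation}\label{eq:linear}
\ber(\cF(T))\le\ber(\cF(\tau))+CL\ber(T)+4\Delta\,\rr^*(\cF,T).
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} improves on \eqref{eq:CR} in three ways. First, only the given set $T$ appears. Second, a bound on Maurer's coefficient asks that the increments decay linearly in the distance, whereas \eqref{eq:modulus} needs only a summable modulus. Third, for a random sample the supremum over $s,t$ is taken \emph{outside} the expectation over the sample. Integrating a fixed-sample inequality such as \eqref{eq:CR} would leave it inside. Section~\ref{sec:examples} has an application that uses all three features.

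\begin{remark}\label{rem:four}
For deterministic $T$, \eqref{eq:linear} implies \eqref{eq:CR} with a set $S$ of at most four points, depending on $\cF$ and $T$. Choose $s,t,a$ attaining at least half of $\rr^*(\cF,T)\le L\sqrt n$. Let $\tilde s_i=s_i$ if $|s_i-t_i|\le a$, and $\tilde s_i=t_i$ otherwise. Then
\[
W_\infty(\tilde s,t)=W_a(s,t),\qquad\|\tilde s-t\|_2\le d_a(s,t).
\]
Let $S$ consist of $\tilde s$, $t$ and two points of $T$ at distance at least $\Delta_2(T)/2$. Its entries are entries of elements of $T$, and
\[
\gau(S)\lesssim\Delta_2(T)\lesssim\ber(T),\qquad \Delta\,\rr^*(\cF,T)\le4\Delta_2(S)\rr(\cF,S).
\]
Moving the base point from $t$ to another point of $S$ costs at most $\Delta_2(S)\rr(\cF,S)$.
\end{remark}

It remains to decide whether $\rr^*$ can be replaced by $\rr$. As observed in \cite{CR23}, passing through Gaussian averages loses a logarithmic factor, namely $\sqrt{\log(kn)}$. We know of no better bound for \eqref{eq:literal} in the literature. The next theorem shows that the true loss is exponentially smaller but still unbounded, and gives the trade-off between the two constants.

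\begin{theorem}\label{thm:sharp}
There is a universal constant $C$ such that the following holds whenever $D:=\min\{n,\log(kn)\}\ge2$.
\begin{enumerate}
\item[(a)] If $A,B\ge C$ and $B\log A\ge C\log D$, then \eqref{eq:literal} holds for every bounded countable $T\subset\R^{k\times n}$, every countable class $\cF$ of $L$-Lipschitz functions, and every $\tau\in T$.
\item[(b)] If $A,B\ge2$ and $B\log A\le C^{-1}\log D$, then there are a finite set $T\subset\R^{k\times n}$ and a finite class $\cF$ of $1$-Lipschitz functions for which \eqref{eq:literal} fails at every $\tau\in T$.
\end{enumerate}
Consequently, for large $D$, the least common value $A=B$ for which \eqref{eq:literal} always holds has order $\log D/\log\log D$. For $k=1$, and more generally for $k\le n$, this order is
\[
\frac{\log\log n}{\log\log\log n}.
\]
\end{theorem}

Among related results, Tripuraneni, Jordan and Jin \cite{TJJ20} give a Gaussian chain rule in terms of the worst-case complexity of the outer class, at the price of a logarithmic factor. Bednorz and Martynek \cite{BM18} prove a Bernoulli contraction principle for a single map under a hypothesis on trimmed increments, which is close in spirit to our use of truncation.

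Section~\ref{sec:prelim} lists the known results that we use. The two theorems are proved in Section~\ref{sec:proofs} and illustrated in Section~\ref{sec:examples}. Appendix~\ref{app} contains the proofs of two lemmas.

\section{Preliminaries}\label{sec:prelim}

We begin with standard facts about a finite deterministic set $T\subset\R^{k\times n}$; see \cite{LT91}. Deleting coordinates does not increase $\ber$, by Jensen's inequality. Khintchine's inequality gives $\Delta_2(T)\le2\sqrt2\,\ber(T)$. We also have
\begin{equation}\label{eq:compare}
\ber(T)\lesssim\gau(T)\lesssim\sqrt{\log(2kn)}\,\ber(T).
\end{equation}
By Sudakov's minoration, for each $p\ge1$ the set $T$ has a partition into at most $e^p$ sets of diameter at most $C\gau(T)/\sqrt p$.

\begin{lemma}[Vector contraction \cite{Mau16}]\label{lem:contr}
If $T\subset\R^{k\times n}$ is finite and $f:\R^k\to\R$ is $1$-Lipschitz, then $\E\max_{t\in T}\sum_i\eps_if(t_i)\le\sqrt2\,\ber(T)$.
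\end{lemma}

\begin{lemma}[Klein and Rio {\cite[Theorem 1.1(c)]{KR05}}]\label{lem:KR}
Let $(X_{i,f})_{f\in\cF}$, $i\le n$, be independent centered random vectors indexed by a finite set, with $|X_{i,f}|\le M$ and $\sum_i\E X_{i,f}^2\le v^2$ for all $f$. Then $Y=\max_f\sum_iX_{i,f}$ satisfies
\[
\Prb\{Y\ge\E Y+x\}\le\exp\Big(-\frac{x^2}{2v^2+4M\E Y+3Mx}\Big),\qquad x>0.
\]
\end{lemma}
\noindent Solving for $x$ and using $2\sqrt{uM\E Y}\le\E Y+Mu$, we get the form that we need:
\begin{equation}\label{eq:KR}
\Prb\{Y>2\E Y+v\sqrt{2u}+4Mu\}\le e^{-u},\qquad u>0.
\end{equation}

The next statement combines the Bernoulli theorem \cite[Theorem 1.1]{BL14} with the majorizing measure theorem \cite{Tal21}. New proofs of the former appear in \cite{LZ26,BMM26}.

\begin{theorem}[Bednorz--Lata{\l}a; Talagrand]\label{thm:BL}
Let $T\subset\R^{k\times n}$ be finite. One can write each $t\in T$ as $t=t'+t''$ and find successively finer partitions $(\cA_m)_{m\ge0}$ of $T$, with $\cA_0=\{T\}$ and $|\cA_m|\le2^{2^m}$, such that
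\[
\sum_{i,l}|t'_{li}|+\sum_{m\ge0}2^{m/2}\rho_m(t)\lesssim\ber(T)\qquad\text{for all }t\in T.
\]
Here $\rho_m(t)$ is the Frobenius diameter of $\{s'':s\in\cA_m(t)\}$, and $\cA_m(t)$ is the cell containing $t$.
\end{theorem}

Now let $T$ be a finite family of random matrices as in Theorem~\ref{thm:main}. For finite $a$, the function $d_a$ is a pseudometric, and $d_a\le d_{qa}\le q\,d_a$ for $q\ge1$. The following two lemmas describe how $\ber(T)$ controls these distances.

\begin{lemma}\label{lem:top}
Suppose that $a_0:=6\ber(T)>0$. For all $s,t\in T$,
\[
d_{a_0}(s,t)\le\Delta,\qquad\sum_i\E\big[|s_i-t_i|\ind{|s_i-t_i|>a_0}\big]\le6\ber(T).
\]
\end{lemma}

\begin{lemma}\label{lem:mm}
There is a probability measure $\mu$ on $T$ such that
\[
H_\mu(t,a):=-\log\sum_{s\in T}\mu(s)\exp\Big(-\frac{d_a(s,t)^2}{2a^2}\Big)
\quad\text{satisfies}\quad
\max_{t\in T}\int_0^\infty H_\mu(t,a)\,da\lesssim\ber(T).
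\]
\end{lemma}
\noindent Note that $H_\mu(t,a)$ is nonincreasing in $a$ and lies in $[0,n/2]$. Lemma~\ref{lem:mm} is a form of the majorizing measure bound of Bednorz and Martynek \cite{BM22}; see also \cite[Chapters 10 and 11]{Tal21} and the related rate-distortion integral of Liu and Zadik \cite{LZ26}. We claim no novelty for it, and derive it from Theorem~\ref{thm:BL} in the appendix.

\section{Proofs of Main Results}\label{sec:proofs}

The proof of \eqref{eq:CR} replaces $T$ by its Gaussian part and chains there. We chain inside $T$, and freeze each column just before its first large step. This way of stopping a chain is due to Talagrand; see \cite[Chapter 9]{Tal21} and \cite[Theorem 3.1]{BL14}. As in \cite{Mau14}, the supremum over $\cF$ along each link is split into its mean and a fluctuation. The key observation is that the mean along a stopped link is at most a truncated increment $W_a$ between two points of $T$. We arrange for the lengths of the links to decay geometrically at a prescribed rate $q$, which will account for the trade-off in Theorem~\ref{thm:sharp}.

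The right-hand sides in Theorems~\ref{thm:main} and \ref{thm:sharp}(a) are monotone in $T$ and $\cF$. By monotone convergence, we may assume that both are finite. We may also assume $L>0$ and $\Delta>0$, since otherwise $\cF(T)=\cF(\tau)$ almost surely. Fix $q\ge2$ and set
\[
b:=\ber(T),\qquad J:=\lceil\log_q(2n)\rceil,\qquad\delta_j:=q^{-j}\Delta,\qquad\bar p_j:=q^j(12b/\Delta)^2\ge1.
\]
Both upper bounds come from the following proposition.

\begin{proposition}\label{prop:key}
For $1\le j\le J$, let $\cQ_j$ be a partition of $T$ into at most $e^{\bar p_j}$ sets. For each $t\in T$ there are elements $t^0=\tau,t^1,\dots,t^J$ of $T$ and numbers $\theta_j(t)>0$, chosen independently of the sample, such that for $1\le j\le J$
\begin{equation}\label{eq:link}
t^j\in\cQ_j(t),\qquad d_{\theta_j(t)}(t^j,t^{j-1})\le\delta_{j-1},
\end{equation}
and
\begin{equation}\label{eq:key}
\ber(\cF(T))\le\ber(\cF(\tau))+CqLb+2\max_{t\in T}\sum_{j=1}^JW_{\theta_j(t)}(t^j,t^{j-1}).
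\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the scales.} Take $\mu$ from Lemma~\ref{lem:mm}. For $1\le j\le J$, let $p_j(t)$ be the least power of two $p\ge\bar p_j$ such that $H_\mu(t,\delta_j/(16\sqrt p))\le p$. It exists because $H_\mu$ is bounded. Define
\[
a_j(t):=\frac{\delta_j}{16\sqrt{p_j(t)}},\qquad\theta_j(t):=q\,a_j(t)=\frac{\delta_{j-1}}{16\sqrt{p_j(t)}},
\]
and recall that $a_0=6b$. We omit the argument $t$ when it is fixed. A value of $p$ that qualifies at stage $j+1$ also qualifies at stage $j$, so $p_j\le p_{j+1}$. Together with $\Delta\le12b$, this gives
\begin{equation}\label{eq:scales}
2a_j\le\theta_j\le a_{j-1},\qquad1\le j\le J.
\end{equation}
In particular, both $(a_j)$ and $(\theta_j)$ decrease by a factor of at least two at each stage.

If $p_j<2\bar p_j$, then $\delta_j\sqrt{p_j}\le12\sqrt2\,bq^{-j/2}$. Otherwise the minimality of $p_j$ gives $H_\mu(t,\sqrt2a_j)>p_j/2$, and hence
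\[
\int_{a_j/2}^{a_j}H_\mu(t,a)\,da\ge\frac{a_jp_j}{4}=\frac{\delta_j\sqrt{p_j}}{64}.
\]
The intervals $(a_j/2,a_j]$ are disjoint. Lemma~\ref{lem:mm} therefore yields $\sum_j\delta_j\sqrt{p_j}\lesssim b$, that is,
\begin{equation}\label{eq:Gamma}
\Gamma:=\max_{t\in T}\sum_{j=1}^J\delta_{j-1}\sqrt{p_j(t)}\lesssim qb.
\end{equation}

\emph{Step 2: the chain.} Fix $j$ and $p$, and put $a=\delta_j/(16\sqrt p)$. For $t$ with $p_j(t)=p$, consider the ball $V_t=\{s\in T:d_a(s,t)\le\delta_j/8\}$. Outside this ball $d_a(s,t)^2/a^2>4p$. Thus $e^{-p}\le\mu(V_t)+e^{-2p}$, and so $\mu(V_t)\ge e^{-2p}$. A maximal disjoint family of these balls has at most $e^{2p}$ members, and each $t$ with $p_j(t)=p$ is within $\delta_j/4$ of one of their centers.

It follows that $\{t:p_j(t)=p\}$ has a partition into at most $e^{2p}$ sets of $d_a$-diameter at most $\delta_j/2$. Refine this partition by $\cQ_j$, choose one point in each resulting cell, and let $t^j$ be the point chosen in the cell of $t$. Since $\bar p_j\le p$, the map $t\mapsto t^j$ takes at most $e^{3p}$ values on $\{t:p_j(t)=p\}$. By construction and Lemma~\ref{lem:top},
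\begin{equation}\label{eq:approx}
d_{a_0}(t,t^0)\le\delta_0,\qquad d_{a_j}(t,t^j)\le\delta_j/2\quad(j\ge1).
\end{equation}
For $j\ge2$, \eqref{eq:scales} gives
\[
d_{\theta_j}(t^j,t^{j-1})\le q\,d_{a_j}(t,t^j)+d_{a_{j-1}}(t,t^{j-1})\le\delta_{j-1}.
\]
For $j=1$ we have $d_{\theta_1}(t^1,t^0)\le d_{a_0}(t^1,t^0)\le\delta_0$. This proves \eqref{eq:link}.

\emph{Step 3: a union bound.} Call $h_j(t):=(p_l(t),t^l)_{1\le l\le j}$ the \emph{history} of $t$ of length $j$. It determines $\theta_1(t),\dots,\theta_j(t)$. Give a history $h$ of length $j$ the weight $w(h):=5\sum_{l\le j}p_l$. By the count in Step 2,
\[
\sum_he^{-w(h)}\le\sum_{j\ge1}\Big(\sum_{p\ge1}e^{-2p}\Big)^j\le1.
\]
Suppose that $c>0$, and that to each history $h$, of length $j$, we attach a random variable $Y_h$ and a number $m_h$ with
\begin{equation}\label{eq:tail}
\Prb\{Y_h>m_h+c(\delta_{j-1}\sqrt u+\theta_ju)\}\le e^{-u},\qquad u>0.
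\end{equation}
We claim that
\begin{equation}\label{eq:union}
\E\max_t\sum_{j=1}^JY_{h_j(t)}\le\max_t\sum_{j=1}^Jm_{h_j(t)}+Cc\,\Gamma.
\end{equation}
Indeed, the geometric decay of $\delta_j$ and $\theta_j$ shows that, for each $t$,
\[
\sum_j\Big(\delta_{j-1}\sqrt{w(h_j(t))}+\theta_jw(h_j(t))\Big)
\lesssim\sum_l\sum_{j\ge l}\big(\delta_{j-1}\sqrt{p_l}+\theta_jp_l\big)
\lesssim\sum_l\big(\delta_{l-1}\sqrt{p_l}+\theta_lp_l\big)\lesssim\Gamma.
\]
For $x>0$, apply \eqref{eq:tail} to every history with $u=(1+x)w(h)\ge w(h)+x$. Outside an event of probability at most $e^{-x}$, we get $\sum_j(Y_{h_j(t)}-m_{h_j(t)})\le Cc(1+x)\Gamma$ for all $t$. Integrating in $x$ proves \eqref{eq:union}.

\emph{Step 4: the stopped chain.} For $0\le j\le J$, let
\[
I_j(t):=\{i\le n:|t_i^l-t_i^{l-1}|\le\theta_l(t)\text{ for all }1\le l\le j\}.
\]
Put $\hat t_i:=t_i^j$, where $j$ is the largest index with $i\in I_j(t)$, and let $\hat T:=\{\hat t:t\in T\}$. Both $\hat t_i$ and $\ind{i\in I_j(t)}$ are functions of $Z_i$ alone, and $I_j(t)$ depends on $t$ only through $h_j(t)$. For any map $f$ on $\R^k$, scalar or vector valued,
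\begin{equation}\label{eq:telescope}
f(\hat t_i)=f(\tau_i)+\sum_{j=1}^J\big(f(t_i^j)-f(t_i^{j-1})\big)\ind{i\in I_j(t)}.
\end{equation}

Fix $h=h_j(t)$ and put $y_i:=(t_i^j-t_i^{j-1})\ind{i\in I_j(t)}$. These vectors are independent, with $|y_i|\le\theta_j$ and, by \eqref{eq:link}, $\sum_i\E|y_i|^2\le\delta_{j-1}^2$. Consider first
\[
Y_h:=\max_{f\in\cF}\sum_{i\in I_j(t)}\eps_i\big(f(t_i^j)-f(t_i^{j-1})\big).
\]
The $i$th summand is centered and bounded by $L|y_i|$. By \eqref{eq:KR}, the bound \eqref{eq:tail} holds with $m_h=2\E Y_h$ and $c=4L$. Deleting coordinates, conditionally on the sample, gives $\E Y_h\le W_{\theta_j}(t^j,t^{j-1})$. Hence \eqref{eq:union} and \eqref{eq:telescope} imply
\begin{equation}\label{eq:stopped}
\ber(\cF(\hat T))\le\ber(\cF(\tau))+CL\Gamma+2\max_t\sum_jW_{\theta_j(t)}(t^j,t^{j-1}).
\end{equation}

Consider next $Y'_h:=\sum_{i,l}\eps_{li}y_{li}$. Since $e^{x/2}\le1+x$ on $[0,1]$, for $0<\lambda\le1/\theta_j$ we have
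\[
\E e^{\lambda Y'_h}\le\prod_i\E e^{\lambda^2|y_i|^2/2}\le e^{\lambda^2\delta_{j-1}^2}.
\]
Markov's inequality with $\lambda=\min\{\sqrt u/\delta_{j-1},1/\theta_j\}$ gives \eqref{eq:tail} for $Y'_h$, with $m_h=0$ and $c=2$. Using \eqref{eq:telescope} for the identity map, we conclude that
\begin{equation}\label{eq:hatT}
\ber(\hat T)\lesssim\Gamma.
\end{equation}

\emph{Step 5: the error caused by stopping.} Fix $t$ and $i$, and write $x_j:=|t_i-t_i^j|$. We claim that
\begin{equation}\label{eq:pointwise}
|t_i-\hat t_i|\le a_J+3x_0\ind{x_0>a_0}+\sum_{l=1}^J\Big(\frac{3\theta_l(x_l\wedge a_l)^2}{a_l^2}+\frac{10(x_{l-1}\wedge a_{l-1})^2}{\theta_l}\Big).
\end{equation}
Call $l\in\{1,\dots,J\}$ \emph{bad} if $x_{l-1}>\theta_l/2$ or $x_l>a_l$. If $l$ is not bad, then $|t_i^l-t_i^{l-1}|\le\theta_l$ by \eqref{eq:scales}. So if no index is bad, $|t_i-\hat t_i|=x_J\le a_J$. Otherwise let $l$ be the first bad index. Then $i\in I_{l-1}(t)$, and
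\[
|t_i-\hat t_i|\le x_{l-1}+\sum_{j\ge l}\theta_j\le x_{l-1}+2\theta_l.
\]
There are three cases.
\begin{itemize}
\item If $x_{l-1}\le\theta_l/2$, then $x_l>a_l$, and the bound is at most $3\theta_l$.
\item If $\theta_l/2<x_{l-1}\le a_{l-1}$, the bound is at most $5x_{l-1}\le10x_{l-1}^2/\theta_l$.
\item If $x_{l-1}>a_{l-1}$, then $l=1$ by the minimality of $l$, and the bound is at most $3x_0$.
\end{itemize}
This proves \eqref{eq:pointwise}.

Now sum \eqref{eq:pointwise} over $i$ and take expectations. We have $na_J\le\Delta$ and $\theta_l\delta_l^2/a_l^2=\delta_{l-1}^2/\theta_l=16\delta_{l-1}\sqrt{p_l}$. Lemma~\ref{lem:top} and \eqref{eq:approx} therefore give
\[
\max_t\E\sum_i|t_i-\hat t_i|\lesssim b+\Gamma.
\]
To move the maximum inside the expectation, we symmetrize in the manner of Gin\'e and Zinn \cite{GZ84} and apply Lemma~\ref{lem:contr} conditionally on the sample:
\begin{align*}
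\E\max_t\sum_i|t_i-\hat t_i|
&\le\max_t\E\sum_i|t_i-\hat t_i|+2\,\E\max_t\sum_i\eps_i|t_i-\hat t_i|\\
&\le C(b+\Gamma)+2\sqrt2\,\big(b+\ber(\hat T)\big)\lesssim qb.
\end{align*}
The last step uses \eqref{eq:hatT} and \eqref{eq:Gamma}. Finally, the Lipschitz condition gives
\[
\ber(\cF(T))\le\ber(\cF(\hat T))+L\,\E\max_t\sum_i|t_i-\hat t_i|,
\]
and \eqref{eq:key} follows from \eqref{eq:stopped} and \eqref{eq:Gamma}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Proposition~\ref{prop:key} with $q=2$ and $\cQ_j=\{T\}$. By \eqref{eq:link}, the $j$th summand in \eqref{eq:key} is at most $\omega(2^{-(j-1)}\Delta)$. This is \eqref{eq:modulus}. Since $\omega(\delta)\le\delta\,\rr^*(\cF,T)$, we also obtain \eqref{eq:linear}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}[Proof of part (a)]
Here $T$ is deterministic, so $\Delta=\Delta_2(T)$. Put $\kappa:=\max\{1,\gau(T)/b\}$. By Sudakov's minoration, we can choose $\cQ_j$ with cells of diameter at most $C\gau(T)/\sqrt{\bar p_j}\le C\kappa\Delta q^{-j/2}$. The chains of Proposition~\ref{prop:key} lie in $T$ and satisfy $t^j\in\cQ_j(t)$, so
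\[
\|t^j-t^{j-1}\|_2\lesssim\Delta\min\{1,\kappa q^{-(j-1)/2}\},\qquad1\le j\le J.
\]
The sum of these minima is at most $J\lesssim1+\log_qn$, and it is also at most $C(1+\log_q\kappa)$. Deleting coordinates shows that $W_\theta(s,t)\le\rr(\cF,T)\|s-t\|_2$ for every $\theta$. Thus \eqref{eq:key} gives, for every $q\ge2$,
\begin{equation}\label{eq:tradeoff}
\ber(\cF(T))\le\ber(\cF(\tau))+CqL\ber(T)+C\Big(1+\frac{\log(n\wedge\kappa)}{\log q}\Big)\Delta_2(T)\rr(\cF,T).
\end{equation}
By \eqref{eq:compare}, $n\wedge\kappa\lesssim D$. Taking $q=\sqrt A$, the two coefficients in \eqref{eq:tradeoff} are at most $C'\sqrt A$ and $C'(1+\log D/\log A)$, with $C'$ universal. They do not exceed $A$ and $B$ once the constant in the theorem is large enough.
\end{proof}

\begin{remark}
Applied to an arbitrary set $S$ with $q=2\kappa$, inequality \eqref{eq:tradeoff} gives
\[
\ber(\cF(S))\le\ber(\cF(\tau))+CL\gau(S)+C\Delta_2(S)\rr(\cF,S).
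\]
The $\ell^1$ part of a Bednorz--Lata{\l}a decomposition of $T$ contributes at most $CL\ber(T)$ to $\ber(\cF(T))$. So we also recover \eqref{eq:CR} for the particular set $S$ used in \cite{CR23}.
\end{remark}

For part (b) we use a decision tree that reads successively larger blocks of signs. A point of $T$ records which blocks are read along a path, and a function in $\cF$ records the signs seen along a path. We also give each point one private coordinate. This makes all distances in $T$ comparable, which keeps $\Delta_2(T)\rr(\cF,T)$ bounded, and it adds little to $\ber(T)$ because signs are bounded.

\begin{proof}[Proof of part (b)]
Put $Q:=\lceil4A\rceil$, $K:=\lfloor20B\rfloor+1$, $m_j:=Q^{2j}$ for $1\le j\le K$, and $M:=\sum_jm_j$. Then $2(M+1)\le4Q^{2K}$ and $\log(4Q^{2K})\lesssim B\log A$. If the constant in the theorem is large enough, the hypothesis therefore gives $2(M+1)\le D$. We can then choose $M+1$ disjoint groups of columns, each containing
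\[
k\Big\lfloor\frac n{M+1}\Big\rfloor\ge\frac{e^{2(M+1)}}{2(M+1)}\ge2^M
\]
matrix entries. Label $M$ of these groups by the pairs $(j,l)$ with $j\le K$ and $l\le m_j$.

Let $\Sigma:=\prod_{j\le K}\{-1,1\}^{m_j}$. For $\sigma=(\sigma^1,\dots,\sigma^K)\in\Sigma$, write $\sigma^{<j}=(\sigma^1,\dots,\sigma^{j-1})$. In group $(j,l)$, assign a different entry to each possible prefix $\sigma^{<j}$. Let $U_{jl}(\sigma^{<j})$ be the matrix with a one in that entry and zeros elsewhere, and let $i_{jl}(\sigma^{<j})$ be the column of that entry. In the remaining group, assign a different entry to each $\sigma\in\Sigma$, with matrix $U(\sigma)$. Define
\[
t(\sigma):=\frac1QU(\sigma)+\sum_{j=1}^K\frac1{m_j}\sum_{l=1}^{m_j}U_{jl}(\sigma^{<j}),\qquad
G(\sigma):=\sum_{j=1}^K\sum_{l=1}^{m_j}\sigma^j_l\,U_{jl}(\sigma^{<j}).
\]
These matrices have at most one nonzero entry in each group, so their columns have norm at most one.

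Let $z$ be the matrix with columns $z_i=(4i,0,\dots,0)$. For $\pi\in\Sigma$, define
\[
f_\pi(z_i+x):=\langle G(\pi)_i,x\rangle\qquad(|x|\le1,\ i\le n).
\]
Points in different balls are at distance at least $2$, and $|f_\pi|\le1$ on the balls. So $f_\pi$ is $1$-Lipschitz on their union and extends to a $1$-Lipschitz function on $\R^k$. Take $T:=\{z+t(\sigma):\sigma\in\Sigma\}$ and $\cF:=\{f_\pi:\pi\in\Sigma\}$. The composite process is
\begin{equation}\label{eq:X}
X(\pi,\sigma):=\sum_i\eps_if_\pi(z_i+t(\sigma)_i)=\sum_{j:\,\pi^{<j}=\sigma^{<j}}\frac1{m_j}\sum_{l=1}^{m_j}\pi^j_l\,\eps_{i_{jl}(\sigma^{<j})}.
\end{equation}
We estimate the four terms of \eqref{eq:literal} in turn.

Given the signs, define $\sigma$ recursively by $\sigma^j_l=\eps_{i_{jl}(\sigma^{<j})}$. Then $X(\sigma,\sigma)=K$, so $\ber(\cF(T))\ge K$.

Now fix $\sigma$. For every $j$ in the sum \eqref{eq:X} except possibly the largest, we have $\pi^j=\sigma^j$. The largest contributes at most one in absolute value. The columns $i_{jl}(\sigma^{<j})$ are distinct, and so
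\[
\E\max_\pi|X(\pi,\sigma)|\le1+\sum_j\E\Big|\frac1{m_j}\sum_l\sigma^j_l\,\eps_{i_{jl}(\sigma^{<j})}\Big|\le1+\sum_jQ^{-j}\le2.
\]
Hence $\ber(\cF(\tau))\le2$ for all $\tau\in T$, and $W_\infty(s,t)\le4$ for all $s,t\in T$.

The matrices $t(\sigma)$ have nonnegative entries and squared norm at most $3Q^{-2}$, so $\Delta_2(T)\le\sqrt6/Q$. The private entries keep distinct points at distance at least $\sqrt2/Q$. Therefore $\Delta_2(T)\rr(\cF,T)\le4\sqrt3\le8$.

Finally, translation by $z$ does not affect $\ber(T)$. The term $U(\sigma)/Q$ contributes at most $1/Q$ to it. The term $j=1$ does not depend on $\sigma$ and contributes nothing. For $j\ge2$, the $j$th term takes $2^{m_1+\dots+m_{j-1}}$ values, each of norm $m_j^{-1/2}$, and $m_1+\dots+m_{j-1}\le\frac43m_jQ^{-2}$. By the subgaussian maximal inequality, it contributes at most $(\frac83\log2)^{1/2}/Q\le2/Q$. Thus $\ber(T)\le2K/Q$.

With $L=1$, the right-hand side of \eqref{eq:literal} is at most $2+2AK/Q+8B\le K/2+9B<K$, while the left-hand side is at least $K$.
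\end{proof}

\section{Examples}\label{sec:examples}

We first record cases in which truncation costs nothing, so that \eqref{eq:literal} holds with universal constants.

\begin{proposition}
Let $T$ be deterministic.
\begin{enumerate}
\item[(i)] If $T\subset\mathsf X_1\times\dots\times\mathsf X_n$, then $\rr(\cF,T)\le\rr^*(\cF,T)\le\rr(\cF,\mathsf X_1\times\dots\times\mathsf X_n)$.
\item[(ii)] If, for each pair $s,t\in T$, the nonzero numbers $|s_i-t_i|$ are within a factor $\lambda$ of one another, then $\rr^*(\cF,T)\le\lambda\,\rr(\cF,T)$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (i), take $a$ large for the first inequality, and use the point $\tilde s$ of Remark~\ref{rem:four} for the second. In (ii), $W_a(s,t)=0$ if $a$ is below all the nonzero column distances. Otherwise $d_a(s,t)\ge\|s-t\|_2/\lambda$ and $W_a(s,t)\le W_\infty(s,t)$.
\end{proof}

Thus $\rr^*=\rr$ for product sets and for binary or one-hot features. The kernel estimate in \cite[Proposition 3]{CR23} bounds $\rr$ on a product set, so it bounds $\rr^*$ as well.

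Our second example uses the modulus and a random sample. Let $Z_1,\dots,Z_n$ be i.i.d.\ with law $P$. For a countable class $\cG$ of square-integrable maps into $\R^k$, put
\[
\cR_n(\cG):=\frac1n\,\ber\big(\{(g(Z_i))_{i\le n}:g\in\cG\}\big).
\]
Let $N_{[\,]}(u,\cdot)$ denote the bracketing number in $L^2(P)$. The next bound requires entropy estimates for only one feature map at a time, and only under the population law.

\begin{proposition}\label{prop:bracket}
Suppose that $\cG$ has $L^2(P)$-diameter at most $\beta$ and that $\cF$ is a countable class of $L$-Lipschitz functions. Let $\eta(u):=\sup_{g\in\cG}\log N_{[\,]}(u,\cF\circ g)$. Then, for each $g_0\in\cG$,
\[
\cR_n(\cF\circ\cG)\le\cR_n(\cF\circ g_0)+CL\,\cR_n(\cG)+\frac C{\sqrt n}\int_0^{L\beta}\sqrt{1+\eta(u)}\,\log\frac{2L\beta}u\,du.
\]
\end{proposition}

\begin{proof}
We use the bracketing maximal inequality \cite[Theorem 2.14.2]{VW96}. It states that, for a countable class $\mathcal K$ of centered functions of i.i.d.\ variables $X_i$, with an envelope of $L^2$-norm at most $v$,
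\[
\E\sup_{\phi\in\mathcal K}\Big|\sum_{i\le n}\phi(X_i)\Big|\lesssim\sqrt n\int_0^v\sqrt{1+\log N_{[\,]}(u,\mathcal K)}\,du.
\]
Fix $a$ and $g,g'\in\cG$ whose sample matrices are at $d_a$-distance at most $\delta$. Apply the inequality to $X_i=(\eps_i,Z_i)$ and the functions
\[
(\eps,z)\mapsto\eps\,\big(f(g(z))-f(g'(z))\big)\ind{|g(z)-g'(z)|\le a},\qquad f\in\cF.
\]
They have the envelope $L(|g-g'|\wedge a)$, of norm at most $L\delta/\sqrt n$, and they are covered by at most $e^{2\eta(u)}$ brackets of size $2u$. Hence
\[
\omega(\delta)\lesssim\sqrt n\int_0^{L\delta/\sqrt n}\sqrt{1+\eta(u)}\,du.
\]
Insert this into \eqref{eq:modulus} and use $\Delta\le\beta\sqrt n$. For $u\le L\beta$, at most $\log_2(2L\beta/u)$ indices $j\ge0$ satisfy $2^{-j}L\beta\ge u$, which gives the result.
\end{proof}

\begin{remark}
Suppose that each $g\in\cG$ takes its values on a curve of length at most $2R$ in the centered ball of radius $R$, where the curve may depend on $g$. Suppose also that $f(0)=0$ for all $f\in\cF$. Parametrizing by arc length reduces $\cF\circ g$ to Lipschitz functions on an interval. So $\eta(u)\lesssim LR/u$ for $u\le2LR$, and $\cR_n(\cF\circ g_0)\lesssim LR/\sqrt n$. Proposition~\ref{prop:bracket} then gives
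\[
\cR_n(\cF\circ\cG)\lesssim L\Big(\cR_n(\cG)+\frac R{\sqrt n}\Big)
\]
in every dimension $k$. For $k=1$ this is the expected form of \cite[Proposition 2]{CR23}. For $k>2$ the curves may be dense in the ball, and the bound for Lipschitz classes in \cite[Theorem 2]{CR23} has $C_kn^{-1/k}$ in place of $n^{-1/2}$.
\end{remark}

\appendix
\section{Auxiliary results and proofs}\label{app}

Write $\varphi_a(s,t):=\sum_i\big(|s_i-t_i|^2/a^2\big)\wedge1$. This is a sum of independent $[0,1]$-valued variables with total mean $d_a(s,t)^2/a^2$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
\begin{equation}\label{eq:laplace}
\E e^{-\varphi_a(s,t)}\le\exp\Big(-\frac{d_a(s,t)^2}{2a^2}\Big).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:top}}

Khintchine's inequality, applied conditionally on the sample, gives $\E\|s-t\|_2\le3\ber(T)$. So $\|s-t\|_2\le a_0$ with probability at least $1/2$, and on this event $\varphi_{a_0}(s,t)\le1$. By \eqref{eq:laplace}, $d_{a_0}(s,t)^2/a_0^2\le2\log(2e)\le4$. Hence $d_{a_0}(s,t)\le12\ber(T)$. As $d_{a_0}(s,t)\le\Delta_2(T)$ as well, the first claim follows.

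Put $x_i=|s_i-t_i|$. The events $\{x_i>a_0,\ x_l\le a_0\text{ for all }l\ne i\}$ are disjoint. By independence,
\[
3\ber(T)\ge\E\|s-t\|_2\ge\sum_i\E\big[x_i\ind{x_i>a_0}\big]\,\Prb\{x_l\le a_0\text{ for all }l\ne i\}\ge\frac12\sum_i\E\big[x_i\ind{x_i>a_0}\big].
\]
This is the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:mm}}

Fix a probability measure $\mu$ on $T$ and a realization of the sample. Let $b_Z$ be the Bernoulli complexity of the realized set, so that $\E b_Z=\ber(T)$. Apply Theorem~\ref{thm:BL} to that set, and pull the decomposition and the partitions back to $T$. Put
\[
\widetilde H(t,a):=-\log\sum_s\mu(s)e^{-\varphi_a(s,t)},\qquad
\psi_a(t):=\sum_i\big(|t'_i|^2/a^2\big)\wedge1.
\]
Let $m(t,a)$ be the least $m$ with $\rho_m(t)\le a2^{m/2}$. Because the partitions are nested, the sets $V(t):=\cA_{m(t,a)}(t)$ form a partition of $T$ for each $a$. If $\mu(t)>0$, restricting the sum to $V(t)$ and using Jensen's inequality gives
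\[
\widetilde H(t,a)\le-\log\mu(V(t))+\sum_{s\in V(t)}\frac{\mu(s)}{\mu(V(t))}\varphi_a(s,t).
\]
For $s\in V(t)$ we have $\varphi_a(s,t)\le3\psi_a(s)+3\psi_a(t)+3\rho_{m(t,a)}(t)^2/a^2$.

The number $\rho_0=\rho_0(t)$ does not depend on $t$. If $a\ge\rho_0$, the partition is trivial. If $a<\rho_0$, then $m(t,a)\ge1$ for all $t$. In that case give the cell $V(t)$ the weight $\exp(-2^{m(t,a)+1})$. The weights of the cells sum to at most $\sum_{m\ge1}2^{2^m}e^{-2^{m+1}}\le1$, so Gibbs' inequality gives
\[
-\sum_t\mu(t)\log\mu(V(t))\le\sum_t\mu(t)2^{m(t,a)+1}.
\]
Combining these estimates,
\[
\sum_t\mu(t)\widetilde H(t,a)\le\sum_t\mu(t)\Big(6\psi_a(t)+5\cdot2^{m(t,a)}\ind{a<\rho_0}\Big)+\frac{3\rho_0^2}{a^2}\ind{a\ge\rho_0}.
\]
We have $\int_0^\infty\psi_a(t)\,da=2\sum_i|t'_i|$. Also, $m(t,a)=m\ge1$ forces $a<2^{-(m-1)/2}\rho_{m-1}(t)$. Therefore
\[
\sum_t\mu(t)\int_0^\infty\widetilde H(t,a)\,da\lesssim\max_t\Big(\sum_i|t'_i|+\sum_{m\ge0}2^{m/2}\rho_m(t)\Big)\lesssim b_Z.
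\]

By Jensen's inequality and \eqref{eq:laplace}, $H_\mu(t,a)\le\E\widetilde H(t,a)$. So the function
\[
\Phi(\mu,\nu):=\sum_t\nu(t)\int_0^\infty H_\mu(t,a)\,da
\]
of two probability measures on $T$ satisfies $\Phi(\mu,\mu)\lesssim\ber(T)$ for every $\mu$. It is linear in $\nu$ and convex in $\mu$. It is continuous by dominated convergence, because $0\le H_\mu(t,a)\le\sum_sd_a(s,t)^2/a^2$, and the integral of this bound is $2\sum_{s,i}\E|s_i-t_i|<\infty$. The minimax theorem now yields
\[
\min_\mu\max_\nu\Phi(\mu,\nu)=\max_\nu\min_\mu\Phi(\mu,\nu)\le\max_\nu\Phi(\nu,\nu)\lesssim\ber(T),
\]
which is the assertion of the lemma. \qed

\end{document}
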